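# BREAKING THE ONE-HALF BARRIER FOR POLYMATRIX GAMES AT EVERY TEMPERATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nash equilibria of polymatrix games with payoffs in $[0,1]$ have been approximable to accuracy $1/2+\delta$ since 2014. We give a deterministic polynomial-time algorithm with accuracy $1/2-10^{-8}$. It allows any interaction graph and any numbers of players and actions, and requires only that each player's total payoff lie in $[0,1]$. The same bound holds for the entropy-regularized gap at every temperature. For unnormalized games, it scales with an action-wise spectral gain.

The main step is a constant-factor guarantee for costs, defined as one minus payoffs. For every fixed $\beta\in(0,1]$ and every normalized game, we compute a profile in which each player's cost is at most $\beta$ plus $(6/\beta)^4$ times its best-response cost. The algorithm repairs players using zero-sum games and slows down those on whom earlier repairs depend.

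## 1 INTRODUCTION

In a polymatrix game, each player uses one mixed strategy in several pairwise interactions. For two actions and bounded interaction strength, Anonymous (2026) determines how accurately entropy-regularized equilibria can be computed, and leaves multi-action games open. At low temperature, the multi-action question contains an older one. Deligkas et al. (2017) compute a $(1/2+\delta)$-Nash equilibrium of every normalized polymatrix game. To our knowledge, no smaller constant was known for this class. We show that one half is not the limit, with or without regularization.

**Model and Accuracy.** There are $n$ players, and $\Delta_i$ is the simplex of mixed strategies of player $i$. Its payoff from $z\in\Delta_i$ against a profile $x$ is

$$u_i(z,x)=z^{\mathsf T}\Big(b_i+\sum_{j\ne i}A_{ij}x_j\Big).$$

The game is *normalized* if $u_i$ always lies in $[0,1]$. For a temperature $\tau\ge0$ and Shannon entropy $H$, put

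$$\mathrm{Gap}_i(x)=\max_{z\in\Delta_i}\{u_i(z,x)+\tau H(z)\}-u_i(x_i,x)-\tau H(x_i). \tag{1}$$

At $\tau=0$, a profile with all gaps at most $\epsilon$ is an $\epsilon$-Nash equilibrium. At $\tau>0$, the gap is $\tau$ times the KL divergence from $x_i$ to the logit response. The vectors $b_i$, matrices $A_{ij}$ and temperature are rational inputs written in binary.

**Gain.** Let $W_{ij}(a)=\max_{a'}A_{ij}(a,a')-\min_{a'}A_{ij}(a,a')$ be the influence of player $j$ on action $a$ of player $i$. Call $K>0$ a *gain bound* if some vector $v>0$ satisfies

$$\sum_{j\ne i}W_{ij}(a)\,v_j\le Kv_i\qquad\text{for every player } i \text{ and action } a. \tag{2}$$

Every number above the spectral radius of the matrix $(\max_aW_{ij}(a))_{ij}$ is a gain bound. Every normalized game has gain bound $K=1$, with $v=\mathbf 1$.

These two facts cover different games. Give each player one action per opponent, whose payoff ranges over $[0,1]$ and depends on that opponent alone. This game is normalized, but its spectral radius is $n-1$. The opponents who matter to a player change with the action it takes, which is the main difficulty below.

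### 1.1 Contributions and Main Results

The accuracy in our first theorem is independent of the temperature and of the numbers of players and actions.

**Theorem 1.1 (Accuracy Below One Half).** *Given a polymatrix game, a temperature $\tau\ge0$ and a rational gain bound $K$, a deterministic algorithm finds a rational profile $x$ with*

$$\max_i\mathrm{Gap}_i(x)\le\big(\tfrac12-10^{-8}\big)K.$$

*Its running time is polynomial in the input length.*

The proof rests on a second theorem, in which the additive error can be as small as desired. In a normalized game, define the *cost* $c_i=1-u_i$. We allow player $i$ to be restricted to a nonempty polytope $Z_i\subseteq\Delta_i$, given as a projection of a bounded polyhedron with explicit rational inequalities. Write $Z=\prod_iZ_i$ and let

$$\phi_i(x)=\min_{z\in Z_i}c_i(z,x)$$

be the best-response cost. The unrestricted case is $Z_i=\Delta_i$.

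**Theorem 1.2 (Constant-Factor Equilibria for Costs).** *Given a normalized polymatrix game, polytopes $Z_i$ and a rational $\beta\in(0,1]$, a deterministic algorithm finds a rational $x\in Z$ with*

$$c_i(x_i,x)\le\beta+(6/\beta)^4\,\phi_i(x)\qquad\text{for every player } i. \tag{3}$$

*It solves at most $12n/\beta+1$ zero-sum games and runs in time polynomial in the input length and $1/\beta$.*

Thus any player who could obtain a payoff very close to one does obtain a payoff close to one. A $1/2$-Nash equilibrium permits that player to receive only one half. Taking $K=1$ and $\tau=0$ in Theorem 1.1 gives the classical case.

**Corollary 1.3 (Nash Equilibria).** *A $(1/2-10^{-8})$-Nash equilibrium of any normalized polymatrix game can be computed in deterministic polynomial time.*

Table 1 compares these bounds with earlier ones. Our constants are not optimized, and the algorithm is not intended for practical use.

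Table 1: Largest gap over all players, with any number of actions. The last column follows from earlier work.

| Games | Earlier algorithm | This paper | PPAD-hard |
|---|---|---|---|
| Normalized, $\tau=0$ | $1/2+\delta$ | $1/2-10^{-8}$ | Below $0.088$ |
| Gain bound $K$, $\tau$ in the input | Sharp for two actions at bounded $K/\tau$ | $(1/2-10^{-8})K$ | $\alpha K$ for fixed $\alpha<1/8$ |

**Dependence on the Gain.** Consider binary games with actions $s_i=\pm1$ and payoffs $\tau s_i(b_i+\sum_jJ_{ij}s_j)$, where $|J|$ is irreducible with fixed rational spectral radius $\rho>1$. Anonymous (2026, Theorem 1.2) proves that gap $\tau g$ is PPAD-hard for every fixed $g<\mathfrak G(\rho)$. Here $\mathfrak G(\rho)$ is the largest KL divergence from a sign with mean $z$ to a sign with mean $\tanh(\rho z)$, subject to $0\le z\le\tanh(\rho z)$.

These games have gain bound $K=2\tau\rho$. For $\rho\ge2$, taking $z=1/2$ gives $\mathfrak G(\rho)\ge\rho/4-\log2$. Large $\rho$ therefore gives the last entry of Table 1. The coefficient in Theorem 1.1 is within a factor of four of optimal, unless PPAD has polynomial-time algorithms.

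### 1.2 Related Work

Earlier guarantees below one half restrict the class of games. For two players, the descent method of Tsaknakis and Spirakis (2008) led to $1/3+\delta$ (Deligkas et al., 2023) and then to about $0.30954$ (Li and Li, 2026). Soleymani et al. (2026) obtain $1-1/\sqrt2+\delta$ for symmetric bimatrix games. For normalized polymatrix games with two actions, Kanellopoulos and Melissourgos (2026) obtain $0.191$.

The closest result is that of Deligkas et al. (2017), whose normalization we use. They ask whether one half can be improved even for a constant number of players. Tang et al. (2026) combine dual certificates, repeated repairs and a potential function in general multiplayer games, where their guarantee tends to one as the number of players grows. Rubinstein (2018) proved constant inapproximability for polymatrix games, and Deligkas et al. (2024) raised the constant to about $0.088$.

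Several of our ingredients are known. A case distinction on the value of an auxiliary zero-sum game appears in two-player algorithms such as that of Czumaj et al. (2019). Averaging successive best responses gives one half (Conitzer, 2009), and this is tight for fictitious play (Goldberg et al., 2013). Goldberg et al. (2019) update strategies in blocks of probability mass. Condition (2) is an action-wise version of the spectral certificate in Anonymous (2026).

The new ingredient is the weight update and termination proof in Section 3. Charging repairs to other repairs was suggested by the analysis of Moser and Tardos (2010), although our argument is deterministic and uses none of their results.

### 1.3 Proof Roadmap

The argument has three parts.

1. **Minimax Alternative (Section 2).** For any set of players, either one profile makes all their strategies noticeably costly, or they have strategies that are cheap on average against every profile.
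2. **A Guarantee for Every Player (Section 3).** We move dissatisfied players toward these cheap strategies until the first alternative occurs. A player moves more slowly when earlier moves depend on it. A potential function bounds the number of rounds.
3. **Accuracy Below One Half (Section 4).** We build strategies in small installments, each chosen by Theorem 1.2. An installment either earns a good payoff against itself or limits what a deviation can earn against it.

## 2 A MINIMAX ALTERNATIVE FOR COSTS

In this section and the next, the game is normalized and there is no regularizer. We first write each cost as a sum of nonnegative terms. Define

$$L_{ij}(a,a')=\max_{a''}A_{ij}(a,a'')-A_{ij}(a,a')\quad(j\ne i),\qquad L_{ii}(a,a')=1-b_i(a)-\sum_{j\ne i}\max_{a''}A_{ij}(a,a'').$$

The entry $L_{ii}(a,a')$ does not depend on $a'$. It is nonnegative because action $a$ pays at most one when every opponent chooses a maximizer. Hence

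$$c_i(z,x)=\sum_{j=1}^nz^{\mathsf T}L_{ij}x_j,\qquad L_{ij}\ge0. \tag{4}$$

The *exposure* of $z\in\Delta_i$ to player $j$ is the largest possible value of the $j$th term, $P_{ij}(z)=\max_{a'}(z^{\mathsf T}L_{ij})_{a'}$. The terms can be maximized independently, so

$$\sum_jP_{ij}(z)=\max_xc_i(z,x)\le1, \tag{5}$$

where the maximum is over all profiles.

**Lemma 2.1 (Minimax Alternative).** *Given a nonempty set $U$ of players and a rational $\eta>0$, one can find one of the following in polynomial time:*

*(i) a profile $y\in Z$ with $\phi_i(y)\ge\eta$ for every $i\in U$;*

*(ii) a probability vector $\pi$ supported on $U$ and a profile $w\in Z$ such that*

$$\sum_i\pi_i\,c_i(w_i,y)\le\eta\qquad\text{for every } y\in Z. \tag{6}$$

*Proof.* Let $Q$ consist of the vectors $\xi=(\pi_iw_i)_{i\in U}$, where $\pi$ is a probability vector on $U$ and $w_i\in Z_i$. This is the convex hull of copies of the $Z_i$ placed in disjoint coordinates. Consider the bilinear function

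$$B(\xi,y)=\sum_{i\in U}\sum_j\xi_i^{\mathsf T}L_{ij}y_j=\sum_{i\in U}\pi_ic_i(w_i,y)$$

on $Q\times Z$. It satisfies $\min_\xi B(\xi,y)=\min_{i\in U}\phi_i(y)$.

Compute a saddle point by linear programming (Appendix A.1). If its value is at least $\eta$, the maximizer gives (i). Otherwise the minimizer gives (ii), with $w_i\in Z_i$ arbitrary wherever $\pi_i=0$. □

Inequality (6) bounds only an average, whose weights we do not choose. Some players may still have high cost after moving to $w$, and their moves may harm others. However, (6) holds against every profile. In particular, it holds against profiles formed from moves that the algorithm has not yet made.

## 3 A GUARANTEE FOR EVERY PLAYER

We now prove Theorem 1.2. Put $\theta=\beta/6$.

### 3.1 The Repair Algorithm

Each player has a weight $\omega_i\ge1$, and its step size is inversely proportional to that weight. When a player adopts a strategy, the weights of the players to whom that strategy is exposed increase.

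**Algorithm 1** Weighted Repair

**Require:** A normalized game, polytopes $Z_i$, and $0<\theta\le1/6$.

1. Choose a rational $x\in Z$ by linear programming and set $\omega=\mathbf 1$.
2. Let $U=\{i:c_i(x_i,x)>4\theta\}$. If $U$ is empty, **return** $x$.
3. Apply Lemma 2.1 to $U$ with $\eta=\theta^3$. In case (i), **return** $(1-\theta)x+\theta y$.
4. In case (ii), let $\nu$ be the largest multiple of $\pi$ with $\nu\le\omega$. Put $t_i=\nu_i/\omega_i$ and $\lambda_j=\sum_i\nu_iP_{ij}(w_i)$.
5. For every $i$, set $x_i\leftarrow(1-t_i)x_i+t_iw_i$ and $\omega_i\leftarrow\omega_i+\theta\lambda_i$. Go to step 2.

Since $0\le t_i\le1$, the profile stays in $Z$.

Suppose the algorithm completes $T$ updates, numbered $s=0,\dots,T-1$. A superscript $s$ marks the quantities used in update $s$. In particular, $x^s,\omega^s$ are the values before that update, and $x^T,\omega^T$ are the values after the last one. Define

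$$N_s=\sum_i\nu_i^s,\qquad N=\sum_{s<T}N_s.$$

In each update some player has $\nu_i^s=\omega_i^s\ge1$. Together with (5), this gives

$$N\ge T,\qquad\sum_j\lambda_j^s\le N_s. \tag{7}$$

It therefore suffices to bound $N$.

### 3.2 Costs Against Future Profiles

Let $\mu_j^s=\sum_{s<r<T}t_j^r$ be the total movement of player $j$ after update $s$, and put

$$F_s=\{j:\mu_j^s>\theta^{-2}\}.$$

The weight update ensures that adopted strategies have little total exposure to these players.

**Lemma 3.1 (Exposure to Large Movements).** $\displaystyle\sum_{s<T}\sum_{j\in F_s}\lambda_j^s\le\theta N.$

*Proof.* Step 5 gives $\omega_j^r\ge\theta\sum_{s<r}\lambda_j^s$. Since $\nu_j^r=t_j^r\omega_j^r$, exchanging the order of summation gives

$$N=\sum_{r<T}\sum_jt_j^r\omega_j^r\ge\theta\sum_{s<T}\sum_j\lambda_j^s\mu_j^s\ge\theta^{-1}\sum_{s<T}\sum_{j\in F_s}\lambda_j^s.\qquad\square$$

The remaining players move so little that all their later strategies are bounded by a constant multiple of one profile. We can apply (6) to that profile. Define the worst future cost

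$$\bar c_i^{\,s}(z)=\max_{s\le r\le T}c_i(z,x^r).$$

This function lies in $[0,1]$, is convex in $z$, and is nonincreasing in $s$.

**Lemma 3.2 (Adopted Strategies Stay Cheap).**

$$\sum_{s<T}\sum_i\nu_i^s\,\bar c_i^{\,s+1}(w_i^s)\le(2\theta+\theta^3)N.$$

*Proof.* Fix $s$ and define a profile $y$ by

$$y_j=\frac{x_j^{s+1}+\sum_{s<r<T}t_j^rw_j^r}{1+\mu_j^s}.$$

Each $y_j$ is a convex combination of points of $Z_j$, so $y\in Z$. Every update satisfies $x_j^{r+1}\le x_j^r+t_j^rw_j^r$ coordinatewise. Therefore

$$x_j^r\le(1+\mu_j^s)\,y_j\qquad(s+1\le r\le T).$$

Expand $c_i(w_i^s,x^r)$ by (4). Bound the terms with $j\notin F_s$ by this inequality, and the terms with $j\in F_s$ by their exposures. Because all $L_{ij}$ are nonnegative,

$$\bar c_i^{\,s+1}(w_i^s)\le(1+\theta^{-2})\,c_i(w_i^s,y)+\sum_{j\in F_s}P_{ij}(w_i^s).$$

The profile $y$ does not depend on $i$. We may thus multiply by $\nu_i^s$, sum over $i$, and use (6):

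$$\sum_i\nu_i^s\,\bar c_i^{\,s+1}(w_i^s)\le(1+\theta^{-2})\theta^3N_s+\sum_{j\in F_s}\lambda_j^s.$$

Summing over $s$ and applying Lemma 3.1 proves the claim. □

### 3.3 Termination and Correctness

Each update replaces probability mass whose cost exceeds $4\theta$. By Lemma 3.2, the new mass has average worst future cost at most $2\theta+\theta^3$. The difference is enough to pay for the increase in the weights.

*Proof of Theorem 1.2.* Consider

$$\Phi_s=\sum_i\omega_i^s\,\bar c_i^{\,s}(x_i^s).$$

This potential depends on later updates and is used only in the analysis. It satisfies $\Phi_0\le n$ and $\Phi_T\ge0$. Convexity and monotonicity give

$$\bar c_i^{\,s+1}(x_i^{s+1})\le(1-t_i^s)\,\bar c_i^{\,s}(x_i^s)+t_i^s\,\bar c_i^{\,s+1}(w_i^s).$$

By (7), the weights increase by at most $\theta N_s$ in total. Since costs are at most one,

$$\Phi_{s+1}\le\Phi_s-\sum_i\nu_i^s\,\bar c_i^{\,s}(x_i^s)+\sum_i\nu_i^s\,\bar c_i^{\,s+1}(w_i^s)+\theta N_s.$$

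If $\nu_i^s>0$, then $\bar c_i^{\,s}(x_i^s)\ge c_i(x_i^s,x^s)>4\theta$. Summing over $s$ and using Lemma 3.2 yields

$$0\le n-4\theta N+(2\theta+\theta^3)N+\theta N=n-(\theta-\theta^3)N.$$

Thus $T\le N\le2n/\theta=12n/\beta$. This holds for any number $T$ of completed updates, so the algorithm stops. Appendix A.1 bounds the encoding lengths.

A profile returned in step 2 satisfies (3). Suppose instead that step 3 returns $x'=(1-\theta)x+\theta y$. Costs are affine in each argument and lie in $[0,1]$. Hence, for $i\notin U$,

$$c_i(x_i',x')\le(1-\theta)^2c_i(x_i,x)+1-(1-\theta)^2\le6\theta=\beta.$$

For $i\in U$, every $z\in Z_i$ has $c_i(z,x')\ge\theta c_i(z,y)\ge\theta^4$. Therefore $c_i(x_i',x')\le1\le\theta^{-4}\phi_i(x')$. Both cases give (3). □

## 4 ACCURACY BELOW ONE HALF

We now return to arbitrary games and prove Theorem 1.1.

Divide all payoffs and $\tau$ by $K$, so that $K=1$. Linear programming finds a rational solution $v\ge\mathbf 1$ of (2) with polynomial encoding length. Subtract from each row of $A_{ij}$ its minimum and add that minimum to the corresponding entry of $b_i$. Payoffs are unchanged, and now

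$$0\le A_{ij}(a,a')\le W_{ij}(a). \tag{8}$$

Player $i$ maximizes $\psi_i(z)+\sum_{j\ne i}z^{\mathsf T}A_{ij}x_j$, where $\psi_i(z)=b_i^{\mathsf T}z+\tau H(z)$. We first analyze an infinite process for arbitrary concave, piecewise-linear $\psi_i$, which includes $\tau=0$. Truncation and entropy are handled at the end.

### 4.1 The Installment Schedule

We will apply Theorem 1.2 with $\beta=2/5$. Fix

$$\Lambda=15^4,\qquad\sigma=1/\Lambda,\qquad p=\frac1{50\Lambda},\qquad q=1-p.$$

At stages $k=0,1,\dots$, players permanently commit part of their probability mass. Define

$$d_i^k=\min\{1,v_iq^k\},\qquad\alpha_i^k=d_i^k-d_i^{k+1},\qquad\bar\alpha_i^k=p\,v_iq^k. \tag{9}$$

Here $d_i^k$ is the mass still uncommitted before stage $k$, and $\alpha_i^k$ is the *installment* committed at that stage. We have $\sum_k\alpha_i^k=1$ and $0\le\alpha_i^k\le\bar\alpha_i^k$.

The stage-$k$ game has payoffs

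$$u_i^k(z,y)=\frac1{\bar\alpha_i^k}\sum_{j\ne i}\alpha_j^k\,z^{\mathsf T}A_{ij}y_j.$$

It is normalized by (8), because (2) gives $\sum_j\alpha_j^kW_{ij}(a)\le pq^k\sum_jW_{ij}(a)v_j\le\bar\alpha_i^k$.

Suppose profiles $y^0,\dots,y^{k-1}$ have been chosen. The objective against the mass already committed, and its maximum, are

$$\Psi_i^k(z)=\psi_i(z)+\sum_{l<k}\bar\alpha_i^l\,u_i^l(z,y^l),\qquad V_i^k=\max_{z\in\Delta_i}\Psi_i^k(z).$$

Choose polytopes of near-best responses satisfying

$$\{z\in\Delta_i:\Psi_i^k(z)\ge V_i^k-\sigma\bar\alpha_i^k\}\subseteq Z_i^k\subseteq\{z\in\Delta_i:\Psi_i^k(z)\ge V_i^k-2\sigma\bar\alpha_i^k\}. \tag{10}$$

The space between the two sets leaves room for rounding. Let $y^k$ be the output of Theorem 1.2 for the stage-$k$ game, the polytopes $Z_i^k$, and $\beta=2/5$. The limiting profile is

$$x_i^\infty=\sum_{k\ge0}\alpha_i^ky_i^k.$$

### 4.2 One Installment

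Fix a player $i$. We omit its index from $d,\alpha,\bar\alpha,\Psi$ and $V$. Let $c^k=1-u_i^k(y_i^k,y^k)$ be its cost in stage $k$, and define the truncated best-response cost

$$f^k=\min\Big\{\sigma,\ \min_{z\in Z_i^k}\big(1-u_i^k(z,y^k)\big)\Big\}.$$

**Lemma 4.1 (Stage Bounds).** *For every $k$,*

$$V^{k+1}\le V^k+\bar\alpha^k(1-f^k), \tag{11}$$

$$\Psi^{k+1}(y_i^k)\ge V^k+\bar\alpha^k(1-2\sigma-c^k), \tag{12}$$

$$c^k\le\min\{1,\ 2/5+\Lambda f^k\}. \tag{13}$$

*Proof.* If $z\in Z_i^k$, then $\Psi^k(z)\le V^k$ and $u_i^k(z,y^k)\le1-f^k$. If $z\notin Z_i^k$, then $\Psi^k(z)<V^k-\sigma\bar\alpha^k$ and $u_i^k(z,y^k)\le1$. Both cases give (11).

The second inclusion in (10) gives (12). For (13), apply Theorem 1.2 if $f^k<\sigma$. If $f^k=\sigma$, use $c^k\le1=\Lambda f^k$. □

A large cost $c^k$ thus forces a positive $f^k$. The cost affects only the current installment. In contrast, $f^k$ improves the bound for every installment committed so far.

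### 4.3 The Final Error Bound

We next sum these two effects over all stages.

**Lemma 4.2 (Gap of the Limit).** *For concave, piecewise-linear $\psi_i$, every player's gap at $x^\infty$ is at most $1/2-0.027p$.*

*Proof.* The functions $\Psi^k$ increase uniformly to the player's objective $\Psi^\infty$ against $x^\infty$. Let $V^\infty=\max\Psi^\infty$. Concavity bounds the gap by

$$G=\sum_k\alpha^k\big(V^\infty-\Psi^{k+1}(y_i^k)\big).$$

By (11) and (12),

$$V^\infty-\Psi^{k+1}(y_i^k)\le\sum_{l>k}\bar\alpha^l+\bar\alpha^k(2\sigma+c^k)-\sum_{l\ge k}\bar\alpha^lf^l.$$

If $\alpha^k>0$, then $v_iq^{k+1}<1$, so $\sum_{l>k}\bar\alpha^l=v_iq^{k+1}=d^{k+1}$. We also have

$$2\alpha^kd^{k+1}=(d^k)^2-(d^{k+1})^2-(\alpha^k)^2,\qquad\sum_{k\le l}\alpha^k=1-d^{l+1}.$$

All series converge absolutely, and these identities give

$$G\le\frac12-\frac12\sum_k(\alpha^k)^2+\sum_k\bar\alpha^k\Big[\alpha^k(2\sigma+c^k)-(1-d^{k+1})f^k\Big]. \tag{14}$$

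Call stage $k$ *early* if $d^{k+1}\ge0.98$, and *late* otherwise.

**Early Stages.** Their installments have total mass at most $0.02$. Whenever $\alpha^k>0$, we have $\bar\alpha^k<p/q$. Using $c^k\le1$ and $f^k\ge0$, they contribute at most

$$0.02\,(1+2\sigma)\,p/q\le0.0201p$$

to the last sum in (14).

**Late Stages.** Here $v_iq^k<0.98/q<1$, so $\alpha^k=\bar\alpha^k=pd^k$. Moreover,

$$\Lambda\alpha^k\le\Lambda p=0.02<1-d^{k+1}.$$

By (13), the bracket in (14) is therefore at most $\alpha^k(2\sigma+2/5)$. The first late stage has $d^k\ge0.98$, and later installments decrease by the factor $q$. Hence

$$\sum_{k\text{ late}}(\alpha^k)^2\ge\frac{0.98^2p^2}{1-q^2}\ge0.48p.$$

Since $1/2-2/5-2\sigma\ge0.0999$, equation (14) now gives

$$G\le\tfrac12-0.0999\cdot0.48p+0.0201p\le\tfrac12-0.027p.\qquad\square$$

*Proof of Theorem 1.1.* Recall that $K=1$. If $\tau>1$, the logit response is a contraction, and Appendix A.3 computes a profile with the required gap.

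If $\tau\le1$, Appendix A.2 replaces each $\psi_i$ by a concave, piecewise-linear function within $10^{-10}$ of it. This changes every gap by at most $2\cdot10^{-10}$. The same appendix stops the process after polynomially many stages, at a further cost of $10^{-10}$, and implements each stage in polynomial time.

Finally, $p=1/2531250$, so $0.027p>1.06\cdot10^{-8}$. By Lemma 4.2, every gap in the original game is at most

$$\tfrac12-1.06\cdot10^{-8}+3\cdot10^{-10}<\tfrac12-10^{-8}.\qquad\square$$

## 5 CONCLUSION

One half is not the approximation threshold for normalized polymatrix games, at any temperature. The improvement comes from turning an average minimax guarantee into a guarantee for each player. The weights that make this possible are built during the run, from the strategies that players adopt.

The true threshold remains unknown. For Nash equilibria of normalized games, hardness holds below $0.088$ and tractability at $1/2-10^{-8}$. It is also open whether Theorem 1.2 holds with a constant factor and no additive error. Our guarantees concern expected payoffs and do not give well-supported equilibria.

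## REPRODUCIBILITY STATEMENT

Sections 2–4 and Appendix A prove all algorithmic claims, using the minimax theorem, polynomial-time linear programming and elementary facts about entropy. The cited hardness results serve only for comparison. No claim depends on experiments.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked or independently refereed.

## A LINEAR PROGRAMS, ENTROPY, AND ENCODING

This appendix verifies that both algorithms use polynomially many bit operations.

### A.1 The Repair Algorithm

Let $Z_i$ be the projection of the bounded polyhedron $\{(z,\zeta):E_i(z,\zeta)\le e_i\}$. The set $Q$ in Lemma 2.1 is the projection of the system

$$E_i(\xi_i,\zeta_i)\le\pi_ie_i\quad(i\in U),\qquad\pi\ge0,\qquad\sum_{i\in U}\pi_i=1.$$

Boundedness forces $\xi_i=0$ when $\pi_i=0$. Dualizing the inner optimization turns each side of the saddle-point problem into an explicit rational linear program. Both can be solved exactly in polynomial time (Schrijver, 1986).

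These programs depend on the current state only through the set $U$. One polynomial therefore bounds the encoding lengths of every $\pi$, $w$ and $y$ that they produce.

If $h$ is a player with $\nu_h=\omega_h$, the weight update is

$$\omega_j\leftarrow\omega_j+\theta\,\frac{\omega_h}{\pi_h}\sum_i\pi_iP_{ij}(w_i).$$

This is multiplication of $\omega$ by a rational matrix of polynomial encoding length. A product of at most $12n/\beta$ such matrices also has polynomial encoding length. The step sizes $t_i=\pi_i\omega_h/(\pi_h\omega_i)$ inherit this bound. So do the profiles, which are sums of polynomially many products of polynomially many such numbers.

### A.2 Temperatures at Most One

**Approximating Entropy.** Let $m$ be the largest number of actions, put $R=2\cdot10^{10}m$, and write $h(t)=-t\log t$. The tangent to $h$ at $s>0$ is $t\mapsto s-t(1+\log s)$. It lies above $h$, and for $0\le t\le s$ its excess is

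$$s-t-t\log(s/t)\le s-t.$$

Take the tangents at $s=1/R,2/R,\dots,1$ and round their slopes to rationals within $1/R$. Their minimum $\tilde h$ is concave and piecewise linear, with $|\tilde h-h|\le2/R$ on $[0,1]$. For $\tau\le1$, the function

$$\tilde\psi_i(z)=b_i^{\mathsf T}z+\tau\sum_a\tilde h(z_a)$$

is therefore within $10^{-10}$ of $\psi_i$. We run Section 4 with $\tilde\psi_i$.

**Stopping.** After $J$ stages, place each player's remaining mass on an arbitrary action. The resulting strategy is within $2v_iq^J$ of $x_i^\infty$ in $\ell_1$. The gaps defined by $\tilde\psi_i$ are Lipschitz, with a constant of polynomial encoding length. Since $q<1$ is fixed and $v$ has polynomial encoding length, a polynomial $J$ changes each gap by at most $10^{-10}$.

**Choosing the Polytopes.** The objective $\Psi_i^k$ is $\tilde\psi_i$ plus a linear function. Round each coefficient of that linear function down to a multiple of $\sigma\bar\alpha_i^k/4$, obtaining $\hat\Psi_i^k$. Set

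$$Z_i^k=\Big\{z\in\Delta_i:\hat\Psi_i^k(z)\ge\max\hat\Psi_i^k-\tfrac32\sigma\bar\alpha_i^k\Big\}.$$

Rounding changes any point's shortfall from the maximum by at most $\sigma\bar\alpha_i^k/2$, so (10) holds. One bounded auxiliary variable per action represents $\tilde h$ and puts $Z_i^k$ in the form required by Theorem 1.2.

For $k<J$, the stage games and these polytopes have encoding lengths bounded by one polynomial, regardless of the earlier outputs' lengths. The profiles $y^k$ and their weighted sum therefore have polynomial encoding length.

### A.3 Temperatures Above One

Let $F_i(x)=\mathrm{softmax}\big((b_i+\sum_{j\ne i}A_{ij}x_j)/\tau\big)$, and define

$$D(x,x')=\max_j\|x_j-x_j'\|_1/v_j.$$

The entries of $x_j-x_j'$ sum to zero. Thus, by (2) with $K=1$, replacing $x$ by $x'$ changes the payoff of action $a$ of player $i$ by at most

$$\tfrac12\sum_{j\ne i}W_{ij}(a)\,\|x_j-x_j'\|_1\le\tfrac12v_iD(x,x').$$

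Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. For $\tau>1$, the map $F$ therefore contracts $D$ by a factor of at most $1/2$. Its fixed point has zero gap.

Iteration at polynomial precision finds a rational profile within $2^{-\ell}$ of that fixed point, in time polynomial in $\ell$ and the input length. Since $|h(s)-h(t)|\le\sqrt{|s-t|}$ on $[0,1]$, the gaps are $1/2$-Hölder with a constant of polynomial encoding length. A polynomial $\ell$ makes every gap at most $1/4$, which completes the proof of Theorem 1.1.
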